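\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{The value of information privilege: sharp bounds on competitive front-running across dark and lit pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor sells a block over $[0,T]$ on a lit market with linear price impact and in dark pools that can absorb, on average, at most a fraction $d<1$ of the order. Either a broker sells the block unobserved, or the investor commits to a strategy in front of price-taking high-frequency traders, who learn the expected lit schedule at time $0$ and close their positions by a date $T_H\ge T$. The impact kernel is any locally integrable completely monotone function. The crowd may mix any number of types, with time-independent strongly convex trading costs and convex inventory costs. First, we prove that against a concave cumulative schedule $x$ the crowd's short position at time $t$ is at most $\int_t^{T_H}x_u\,du/u$, and that this envelope is sharp. Second, we show that the worst-case ratio of the expected cost of direct execution to that of unobserved execution is exactly
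\[
\frac{2\,\bigl(1+\log(T_H/T)\bigr)}{1-d}.
\]
In this comparison the broker only sells, while for $d>0$ the investor may add a deterministic round trip. Without dark pools, selling at a constant rate achieves the guarantee, and under permanent impact it is minimax against the crowd.
\end{abstract}

\section{Introduction}

\subsection{Optimal execution in front of other traders}
The models of \cite{AC,OW,GSS} describe a seller whose order moves the price but provokes no reaction. Once the order is known, other traders can sell ahead of it and buy back later. Brunnermeier and Pedersen \cite{BP} showed that such predatory trading makes the price overshoot, and that in their model the overshoot vanishes as the predators become numerous. The game with quadratic trading costs is solved in \cite{CLV}. Sch\"oneborn and Schied \cite{SS} gave the competitors a longer horizon than the seller and found that they may then provide liquidity, see also \cite{SZ} and the theory of sunshine trading in \cite{AP}. Under transient impact, Strehle \cite{St} found overshooting to be the exception. Mean-field versions, some with heterogeneous traders, appear in \cite{CL,CJ,NV}.

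Closest to our question, Campbell and Nutz \cite{CN} define the \emph{cost of predation} as the relative increase in the seller's impact cost. They compute it for identical predators who share the seller's horizon in the Obizhaeva--Wang model, and find that it levels off as their number grows. All these results concern specified, mostly linear-quadratic, populations. A seller, however, knows little about the costs, speed limits and position limits of the traders on the other side. Since competitive speculation can destabilize prices \cite{HK}, it is not clear that any bound holds uniformly over them.

\subsection{Dark pools and the broker's information privilege}
A seller can limit exposure by using dark pools \cite{KS} or by entrusting the order to a broker. The cost of a leak by the broker is documented in \cite{BDFL}, and visible and hidden orders are compared empirically in \cite{BL}. Mastrolia and Wang \cite{MW} bring the two devices together. In their delegation regime a broker with an \emph{information privilege} works the order across lit and dark venues while high-frequency traders (HFTs) stay passive. In their direct regime the investor faces a mean field of HFTs who trade on the expected lit flow. They measure the value of the broker by the gap between the two regimes, and study the regimes numerically for one calibration.

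\subsection{Problem investigated and main contributions}
We ask how large the informational part of this gap can be. Both regimes use the same venues, and we leave aside the broker's own book and the agency problem. The HFTs are price takers. They start flat at time $0$, respond to the expected lit schedule, and end flat at $T_H\ge T$. Their trading costs are strongly convex and do not depend on time, and their inventory costs are convex. The impact kernel is completely monotone.

\subsubsection{A sharp envelope for front-running}
Let $x_t$ be the expected lit volume sold by time $t$, and suppose that $x$ is concave. Theorem~\ref{thm:envelope} states that the crowd's total short position never shrinks faster than $x_t/t$, the investor's average selling rate to date. It is therefore at most $\int_t^{T_H}x_u\,du/u$. No characteristic of the kernel or of the HFTs' costs enters this bound. Theorem~\ref{thm:sharp} shows that under permanent impact it is approached at all dates $t>0$ at once. In particular, perfect competition does not bound the overshoot, which can grow like $\log(T_H/T)$.

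\subsubsection{The worst-case value of the privilege}
Theorem~\ref{thm:value} identifies the supremum of the ratio between the optimal expected costs of the two regimes as $2(1+\log(T_H/T))/(1-d)$. The broker only sells. When $d>0$, the investor may smooth the expected lit flow with a deterministic round trip. Without that option our lower bound is unchanged and our upper bound has $(1-d)^2$ in place of $1-d$. When $d=0$, the time-weighted (TWAP) schedule achieves the guarantee with no knowledge of the crowd or the kernel.\\

Section~\ref{sec:overview} introduces the participants and Section~\ref{sec:model} the model. Section~\ref{sec:crowd} proves the envelope and its sharpness. Section~\ref{sec:value} compares the two regimes, Section~\ref{sec:illustration} illustrates the results, and Section~\ref{sec:conclusion} lists open questions.

\section{Market mechanisms overview}\label{sec:overview}
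All rates below are \emph{selling} rates, so that a positive impact is a fall in the price. There are three participants.
\begin{itemize}[leftmargin=1.2em]
\item \textbf{An investor} is risk neutral and must sell $Q_0>0$ shares by time $T$.
\item \textbf{A broker} can execute the order without any reaction from the HFTs.
\item \textbf{A crowd of HFTs} has finitely many types, each made of small identical traders. Under direct execution they learn the expected lit schedule at time $0$ and trade until $T_H\ge T$.
\end{itemize}
There are two kinds of venue.
\begin{itemize}[leftmargin=1.2em]
\item \textbf{A lit market} is open to all. Trades there move the mid-price.
\item \textbf{$M\ge0$ dark pools} fill the order at random times and in random sizes, at the mid-price and without impact.
\end{itemize}

\section{Mathematical model}\label{sec:model}

\subsection{Market model}
Write $(G*w)_t=\int_0^tG(t-s)w_s\,ds$.

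\begin{assumption}[Impact kernel]
The kernel $G$ is nonzero, integrable on $(0,T_H)$ and completely monotone: $G(t)=\int_{[0,\infty)}e^{-\kappa t}\varrho(d\kappa)$ for a positive measure $\varrho$.
\end{assumption}

This covers permanent impact $G\equiv\gamma$, the kernel $\gamma+\eta e^{-\kappa t}$ of \cite{MW}, and the power laws $t^{-a}$ with $0<a<1$. We set
\[
\bar G:=\frac1T\int_0^TG(t)\,dt,\qquad \Theta:=1+\log\frac{T_H}{T}.
\]

The filtration is generated by a Brownian motion $W$ and by $M$ marked Poisson processes, all independent. Pool $i$ has matching times $N^{(i)}$ of intensity $\lambda_0^{(i)}$, and at each of them a fresh copy of a random variable $r^{(i)}\ge0$ gives the available liquidity. Orders $\ell^i$ produce the cumulative fills
\[
J_t=\sum_{i=1}^M\int_0^t\min(\ell^i_s,r^{(i)})\,dN^{(i)}_s .
\]

\begin{assumption}[Dark capacity]\label{ass:capacity}
For a given $d\in[0,1)$, we have
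$T\sum_i\lambda_0^{(i)}\,\E[\min(r^{(i)},Q_0)]\le d\,Q_0$.
\end{assumption}

Fix an instantaneous impact $\lambda\ge0$ and a finite maximal rate $\bar\nu\ge Q_0/T$. Our upper bounds do not depend on $\bar\nu$. A \emph{schedule} is a measurable function $v:[0,T_H]\to[0,\bar\nu]$ that vanishes after $T$, and we write $x_t=\int_0^tv_s\,ds$. It is \emph{front-loaded} if $v$ is nonincreasing.

\begin{definition}[Policies]
A \emph{sell-only policy} is a predictable pair $(\nu,\ell)$, vanishing after $T$, with $0\le\nu\le\bar\nu$, $\ell^i\ge0$, $\sum_i\ell^i_t\le Q^C_{t-}$ and $Q^C_T=0$, where $Q^C_t=Q_0-\int_0^t\nu_s\,ds-J_t$.
A \emph{policy} $\pi=(\nu,\ell,h)$ adds a deterministic function $h$ on $[0,T]$, extended by zero, such that $\int_0^Th_t\,dt=0$ and $v_t:=\E[\nu_t]+h_t$ is a schedule. The lit rate is $\nu+h$. Sell-only policies are those with $h=0$.
\end{definition}

If the crowd sells at a deterministic rate $\mu\in L^2(0,T_H)$, the mid-price is
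\[
S_t=S_0+\sigma W_t-\bigl(G*(\nu+h+\mu)\bigr)_t .
\]
Lit orders are filled at $S_t-\lambda(\nu_t+h_t)$ and dark orders at $S_t$. The cost $C(\pi;\mu)$ is $S_0Q_0$ minus the expected proceeds.

The compensator of $J$ has a density $j$, and $0\le j\le dQ_0/T$ by Assumption~\ref{ass:capacity}. Cumulative sales are bounded and end at $Q_0$, so integration by parts shows that $W$ does not contribute to the cost. Let $\tilde\nu=\nu-\E[\nu]$ and $\bar\jmath=\E[j]$, and let $I=G*(v+\mu)$ be the expected impact. Separating means and fluctuations gives
\begin{equation}\label{eq:cost}
C(\pi;\mu)=\Gamma(\nu,\ell)+\int_0^T\bigl[I_t(v_t+\bar\jmath_t)+\lambda v_t^2\bigr]dt,
\end{equation}
where
\[
\Gamma(\nu,\ell):=\E\int_0^T\bigl[(G*\tilde\nu)_t(\tilde\nu_t+j_t)+\lambda\tilde\nu_t^2\bigr]dt
\]
depends neither on $h$ nor on $\mu$.

\begin{lemma}\label{lem:energy}
For $0<\tau\le T_H$ and $w\in L^2(0,\tau)$,
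\[
\int_0^\tau w_t\,(G*w)_t\,dt\ \ge\ \frac1{2\tau}\int_0^\tau G(t)\,dt\ \Bigl(\int_0^\tau w_t\,dt\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
By linearity it suffices to take $G(t)=e^{-\kappa t}$. The left side is $\frac12\mathcal E(w,w)$, where $\mathcal E$ is the positive semidefinite form with kernel $e^{-\kappa|t-s|}$. The measure $w^\star=\delta_0+\delta_\tau+\kappa\,dt$, which is the optimal strategy of \cite{OW}, satisfies $\int e^{-\kappa|t-s|}w^\star(ds)=2$ on $[0,\tau]$. By Cauchy--Schwarz, $(2\int w)^2\le2(2+\kappa\tau)\,\mathcal E(w,w)$. It remains to note that $2/(2+u)\ge(1-e^{-u})/u$, which is the inequality $\tanh(u/2)\le u/2$.
\end{proof}

\subsection{The high-frequency traders' problem}

\begin{definition}[Crowd]
A \emph{crowd} is a finite family $(f_k,\phi_k)_{k\le n}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The trading cost $f_k:\R\to[0,\infty]$ is lower semicontinuous, $f_k(0)=0$, and $f_k(\varsigma)-\lambda_H\varsigma^2$ is convex for some $\lambda_H>0$.
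\item The inventory cost $\phi_k:[0,T_H]\times\R\to[0,\infty]$ is Borel. Each $\phi_k(t,\cdot)$ is convex, lower semicontinuous and zero at the origin.
\end{enumerate}
\end{definition}

The mass of a type is absorbed in its costs. Bid-ask spreads, speed limits, position limits, short-sale bans, late entry and early deadlines are all allowed.

\begin{definition}[HFT equilibrium]
Given a schedule $v$, an \emph{equilibrium} is a family $\varsigma^k\in L^2(0,T_H)$, $k\le n$, such that, with $\mu=\sum_k\varsigma^k$ and $I=G*(v+\mu)$ held fixed, each $\varsigma^k$ minimizes
\begin{equation}\label{eq:hft}
\int_0^{T_H}\bigl[I_t\varsigma_t+f_k(\varsigma_t)+\phi_k(t,Q_t)\bigr]dt,\qquad Q_t=\int_0^t\varsigma_s\,ds,
\end{equation}
subject to $Q_{T_H}=0$. We call $Q^k_t=\int_0^t\varsigma^k_s\,ds$ the \emph{short position} of type $k$. It may be negative.
\end{definition}

The quantity \eqref{eq:hft} is minus the expected profit of a price taker. As in \cite{MW}, the HFTs respond to the expected flow and not to individual dark fills.

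\begin{proposition}\label{prop:existence}
For every crowd and every schedule there is a unique equilibrium. It depends continuously in $L^2$ on the kernel $G\in L^1(0,T_H)$.
\end{proposition}

\begin{proof}
On $L^2(0,T_H)^n$ let $F$ be the sum of the trading and inventory costs of all types, set to $+\infty$ if a terminal constraint fails. Then $F-\lambda_H\|\cdot\|^2$ is proper, convex and lower semicontinuous. The operator $\mathcal G\varsigma=(G*\mu,\dots,G*\mu)$ is bounded and linear, and it is monotone by Lemma~\ref{lem:energy}. The equilibrium condition reads
\[
-(G*v,\dots,G*v)\in\partial F(\varsigma)+\mathcal G\varsigma .
\]
We use three facts from \cite[Chapter II]{Br}. The subdifferential of a proper lower semicontinuous convex function is maximal monotone. Adding a Lipschitz monotone operator preserves this property. Adding a positive multiple of the identity to a maximal monotone operator gives an operator with an everywhere defined, single-valued inverse. Existence and uniqueness follow.

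Let $\tilde\varsigma$ be the equilibrium for another kernel $\tilde G$. Strong monotonicity of $\partial F$ and Lemma~\ref{lem:energy} for $\tilde G$ give
\[
2\lambda_H\|\varsigma-\tilde\varsigma\|^2\le-\langle I-\tilde I,\mu-\tilde\mu\rangle\le\sqrt n\,\|G-\tilde G\|_{L^1}\|v+\mu\|\,\|\varsigma-\tilde\varsigma\|.\qedhere
\]
\end{proof}

\subsection{The broker's and the investor's problems}
Let $\mu^\pi$ be the equilibrium response to the schedule of a policy $\pi$. The optimal costs with the privilege and under direct execution are
\[
C^{B}:=\inf_{\pi\text{ sell-only}}C(\pi;0),\qquad C^{D}:=\inf_{\pi}C(\pi;\mu^\pi).
\]
We restrict the broker to sales because buying on the lit market while selling at the mid-price in a dark pool can be a profitable manipulation \cite{KSS}. The round trip $h$ lets the investor change the expected flow, which is what the crowd responds to.

\begin{remark}[Relation to \cite{MW}]
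The direct regime of \cite[Section 4]{MW} has one type, with $f(\varsigma)=\lambda\varsigma^2$, $\phi=0$ and $T_H=T$. We replace its terminal penalties by complete liquidation and omit the investor's running penalty. We also let the investor anticipate the response $\mu^\pi$, whereas \cite{MW} compute a fixed point of the two best responses.
\end{remark}

\section{Direct execution against an arbitrary crowd}\label{sec:crowd}
Fix a crowd, a schedule and the corresponding equilibrium. Let
\[
A=\sum_k(Q^k)^+,\qquad B=\sum_k(Q^k)^-,\qquad y=x+A-B,
\]
where $q^-=\max(-q,0)$. These are the total short position, the total long position and the net expected volume sold on the lit market.

Until the last step of the proof of Theorem~\ref{thm:envelope}, we assume that
\begin{equation}\label{eq:finite}
G(t)=\sum_{i=1}^L\eta_ie^{-\kappa_it},\qquad \eta_i>0,\quad0<\kappa_1<\dots<\kappa_L .
\end{equation}
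Then $I$ is absolutely continuous and $I_0=0$. We can recover $y$ from $I$ through the resolvent of the first kind \cite[Chapter 5]{GLS}, which is elementary here. The ratio of the Laplace transforms of $I$ and $y$ is $H(z)=\sum_i\eta_iz/(z+\kappa_i)$. This function has positive derivative between its poles and tends to $G(0)$ at infinity. Its $L$ zeros are the origin and one point between each pair of consecutive poles, and $1/H$ has a positive residue at each. Partial fractions give
\begin{equation}\label{eq:resolvent}
y=\frac{I}{G(0)}+K*I,
\end{equation}
where $K$ is a positive combination of functions $e^{-st}$ with $s\ge0$. In particular $K$ and $g:=-K'$ are nonnegative and nonincreasing. Differentiating,
\begin{equation}\label{eq:flow}
v+\mu=\frac{I'}{G(0)}+z,\qquad z_t:=K(0)I_t-\int_0^tg(t-u)I_u\,du .
\end{equation}

\subsection{Consequences of individual optimality}
A trader who is short can always sell later or buy back earlier. This is the only deviation that the upper bound uses, together with its mirror image.

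\begin{lemma}[Exchange inequality]\label{lem:exchange}
Let $s<t$ be Lebesgue points of $\varsigma^k$.
\begin{enumerate}[label=(\roman*)]
\item If $Q^k>0$ on $[s,t]$, then $\varsigma^k_t\ge\varsigma^k_s-(I_t-I_s)^+/(2\lambda_H)$.
\item If $Q^k<0$ on $[s,t]$, then $\varsigma^k_t\le\varsigma^k_s+(I_s-I_t)^+/(2\lambda_H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) fails, choose $\varsigma^k_t<b<a<\varsigma^k_s$ with $2\lambda_H(a-b)>(I_t-I_s)^+$. There are sets $E$ near $s$ and $F$ near $t$, of equal positive measure, such that $\varsigma^k\ge a$ on $E$, $\varsigma^k\le b$ on $F$, and
\[
\sup_FI-\inf_EI<2\lambda_H(a-b).
\]
Replace $\varsigma^k$ by $\varsigma^k-\epsilon\mathbf 1_E+\epsilon\mathbf 1_F$. For small $\epsilon>0$ the position decreases on a compact interval, stays positive there, and is unchanged elsewhere. So the inventory cost does not increase. By convexity the trading cost changes by at most
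\[
|E|\,\bigl[f_k(a-\epsilon)-f_k(a)+f_k(b+\epsilon)-f_k(b)\bigr]\le-2\lambda_H\epsilon(a-b-\epsilon)|E| .
\]
The term $\int I\varsigma$ increases by at most $\epsilon|E|(\sup_FI-\inf_EI)$. For small $\epsilon$ this contradicts optimality. Changing the signs of $\varsigma^k$, $Q^k$ and $I$ gives (ii).
\end{proof}

\begin{lemma}\label{lem:aggregate}
Let $c=n/(2\lambda_H)$.
\begin{enumerate}[label=(\alph*)]
\item The functions $A$ and $B$ have bounded right derivatives on $[0,T_H)$, and for $s<t$,
\[
A'_t-A'_s\ge-c\int_s^t(I'_u)^+du,\qquad B'_t-B'_s\ge-c\int_s^t(I'_u)^-du .
\]
\item For almost every $t$, and every $s<t$ such that $I\ge I_t$ on $[s,t]$,
\[
(t-s)A'_t\ge A_t-A_s .
\]
\item $I\ge0$ on $[0,T_H]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $V$ be the convex function with $V_0=V'_0=0$ and $V''=(I')^+/(2\lambda_H)$, and let $U=(Q^k)^++V$. By Lemma~\ref{lem:exchange}(i), $U$ is convex on each component of $\{U>V\}$. Suppose $U$ exceeded one of its chords, and take the last point where the excess is maximal. Since $V$ lies below that chord, $U>V$ at this point. So $U$ is convex nearby, which is impossible at a last maximum. Hence $U$ is convex on $[0,T_H]$.

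Summing over $k$ gives the inequality for $A'$. Since $A\ge0$ vanishes at both endpoints, $A'_0\ge0$ and $A'_{T_H-}\le0$, so the inequality also bounds $A'$. The proof for $B$ uses Lemma~\ref{lem:exchange}(ii).

(b) Let $t\in(0,T_H)$ be a Lebesgue point of every $\varsigma^k$ at which every $(Q^k)^+$ is differentiable. We prove the inequality for each $(Q^k)^+$. If $Q^k_t\le0$, the derivative is zero and the increment is nonpositive. If $Q^k_t>0$, let $s'$ be the larger of $s$ and the last zero of $Q^k$ before $t$. Lemma~\ref{lem:exchange}(i) gives $\varsigma^k\le\varsigma^k_t$ almost everywhere on $(s',t)$, so $Q^k_t-Q^k_{s'}\le(t-s')\varsigma^k_t$. This is the claim if $s'=s$. Otherwise $Q^k_{s'}=0$, so $\varsigma^k_t>0$ and $Q^k_t-(Q^k_s)^+\le Q_t^k\le(t-s)\varsigma^k_t$.

(c) Suppose $I_*:=\min I<0$. If $Q^k_t>0$, then $\varsigma^k$ is positive at an earlier Lebesgue point of the same component of $\{Q^k>0\}$. If $Q^k_t<0$, it is positive at a later Lebesgue point of the same component of $\{Q^k<0\}$. On $\{Q^k=0\}$ it vanishes almost everywhere. Lemma~\ref{lem:exchange} therefore gives $\mu\ge-c(I-I_*)$ almost everywhere. Moreover $z_t\le K(0)(I_t-I_*)+K(t)I_*\le K(0)(I_t-I_*)$. By \eqref{eq:flow} and $v\ge0$,
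\[
(I-I_*)'\ge-G(0)\bigl(c+K(0)\bigr)(I-I_*).
\]
As $I_0-I_*>0$, the function $I-I_*$ never vanishes, a contradiction.
\end{proof}

\subsection{The front-running envelope}

\begin{theorem}[Envelope]\label{thm:envelope}
Let $G$ be any completely monotone kernel integrable on $(0,T_H)$, and let $v$ be a front-loaded schedule. For every crowd, the equilibrium satisfies
\[
I_t\ge0\quad\text{and}\quad A'_t\ge-\frac{x_t}{t}\qquad\text{for almost every }t .
\]
Consequently,
\begin{equation}\label{eq:envelope}
\sum_k(Q^k_t)^+\le\int_t^{T_H}\frac{x_u}{u}\,du,\qquad0\le t\le T_H .
\end{equation}
If $v=m/T$ on $[0,T]$, then
\begin{equation}\label{eq:twap}
\frac1T\int_0^TI_t\,dt\le\bar G\,\Theta\,m .
\end{equation}
\end{theorem}

The idea is clearest under permanent impact, where $I/\gamma=A-(B-x)$. By Lemma~\ref{lem:aggregate}(a), $A$ is convex while $I$ falls and $B-x$ is convex while $I$ rises. In both cases the convex one has the smaller slope, so the minimum of the two slopes never decreases. Lemma~\ref{lem:aggregate}(b) then keeps this minimum above $(B_t-x_t)/t$. For a general kernel we split the memory term $z$ according to whether past impact was below or above its present level.

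\begin{proof}
In Steps 1--4 we assume \eqref{eq:finite}. We use right derivatives and the right-continuous version of $v$ on $[0,T_H)$.

\medskip\noindent\textbf{Step 1: splitting the memory.} For $p\ge0$ define
\begin{align*}
F_1(t,p)&=\int_0^tK(t-u)\min(I_u,p)\,du,&\zeta_1(t,p)&=K(t)p+\int_0^tg(t-u)(p-I_u)^+du,\\
F_2(t,p)&=\int_0^tK(t-u)(I_u-p)^+du,&\zeta_2(t,p)&=\int_0^tg(t-u)(I_u-p)^+du .
\end{align*}
Then $K*I=F_1+F_2$ for every $p$. The function $\zeta_1$ is nondecreasing in $p$, the function $\zeta_2$ is nonincreasing in $p$, and both are nonnegative and $K(0)$-Lipschitz in $p$. Since $K$ and $g$ are nonincreasing, we have the following two properties.
\begin{enumerate}[label=(M\arabic*)]
\item On an interval where $I\ge p$, we have $\partial_tF_1=\zeta_1$, and $\zeta_1(\cdot,p)$ is nonincreasing.
\item At any time where $I\le p$, we have $\partial_tF_2=-\zeta_2$. On an interval where $I\le p$, the function $\zeta_2(\cdot,p)$ is nonincreasing.
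\end{enumerate}
Set $z_i(t)=\zeta_i(t,I_t)$, so that $z=z_1-z_2$. For $s<t$ and $p=\min_{[s,t]}I$, (M1) gives
\[
z_1(t)\le\zeta_1(s,p)+K(0)(I_t-p)\le z_1(s)+K(0)\int_s^t(I'_u)^+du .
\]
With $p=\max_{[s,t]}I$, (M2) gives in the same way $z_2(t)\le z_2(s)+K(0)\int_s^t(I'_u)^-du$.

\medskip\noindent\textbf{Step 2: a monotone slope.} Let
\[
\alpha=A'-z_1,\qquad\beta=B'-v-z_2,\qquad\omega=\min(\alpha,\beta).
\]
These functions are bounded. By \eqref{eq:flow}, $\alpha-\beta=I'/G(0)$ almost everywhere, so $I$ is Lipschitz. Lemma~\ref{lem:aggregate}(a), Step 1 and the monotonicity of $v$ give a constant $c'$ such that, for $s<t$,
\[
\alpha_t-\alpha_s\ge-c'\int_s^t(\alpha_u-\beta_u)^+du,\qquad\beta_t-\beta_s\ge-c'\int_s^t(\beta_u-\alpha_u)^+du .
\]
In particular $\alpha$, $\beta$ and $\omega$ become nondecreasing after adding a linear function. Almost everywhere on $\{\alpha\le\beta\}$ we have $\omega'=\alpha'\ge0$, and almost everywhere on $\{\beta\le\alpha\}$ we have $\omega'=\beta'\ge0$. The increment of a nondecreasing function is at least the integral of its derivative. Hence $\omega$ is nondecreasing.

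\medskip\noindent\textbf{Step 3: a Lyapunov function.} Define
\[
Y_t=F_2(t,I_t)\ge0,\qquad D=B-x+Y,\qquad\Phi_t=t\,\omega_t-D_t .
\]
The function $D$ is Lipschitz, $\Phi_0=0$, and $\Phi$ becomes nondecreasing after adding a linear function. We claim that for almost every $t$,
\begin{equation}\label{eq:alternative}
\Phi'_t\ge0\qquad\text{or}\qquad\Phi_t\ge\Phi_s\ \text{ for some }s<t .
\end{equation}

Suppose first that $I'_t\ge0$, so that $\omega_t=\beta_t$. Then $(I_t-I_{t+\epsilon})^+=o(\epsilon)$ as $\epsilon\downarrow0$, and so $Y_{t+\epsilon}\le F_2(t+\epsilon,I_t)+o(\epsilon)$. By (M2), $Y'_t\le-z_2(t)$. Therefore $D'_t\le\beta_t$, and $\Phi'_t=t\omega'_t+\omega_t-D'_t\ge0$.

Suppose next that $I'_t<0$, so that $\omega_t=\alpha_t$. Since $I\ge0$, the level $p=I_t$ is positive. We have $I>p$ just before $t$ and $I_0=0$. So there is a last time $s<t$ with $I_s=p$, and $I\ge p$ on $[s,t]$. At both times $u\in\{s,t\}$, the identity $A=B-x+y$ and \eqref{eq:resolvent} give $A_u=D_u+p/G(0)+F_1(u,p)$. By Lemma~\ref{lem:aggregate}(b) and (M1),
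\[
(t-s)A'_t\ge D_t-D_s+\int_s^t\zeta_1(u,p)\,du\ge D_t-D_s+(t-s)z_1(t).
\]
Thus $(t-s)\omega_t\ge D_t-D_s$. By Step 2, $\Phi_t\ge s\omega_t-D_s\ge\Phi_s$. This proves \eqref{eq:alternative}.

\medskip\noindent\textbf{Step 4: $\Phi\ge0$.} The running infimum $\underline\Phi_t=\inf_{[0,t]}\Phi$ is nonincreasing. It is Lipschitz because $\Phi$ decreases at a bounded rate. If it is not identically zero, then $\underline\Phi'<0$ on a set of positive measure. Choose $t$ in this set such that $\Phi$ is differentiable at $t$ and \eqref{eq:alternative} holds. The infimum strictly decreases just after $t$, so $\Phi_t=\underline\Phi_t$ by continuity at $t$. Since $\Phi\ge\underline\Phi$, we get $\Phi'_t=\underline\Phi'_t<0$. Also $\Phi_s\ge\underline\Phi_s>\Phi_t$ for every $s<t$. This contradicts \eqref{eq:alternative}. Hence
\[
A'_t\ge\alpha_t\ge\omega_t\ge\frac{D_t}t\ge-\frac{x_t}t .
\]

\medskip\noindent\textbf{Step 5: general kernels.} By truncating and discretizing $\varrho$, we can write $G$ as a limit in $L^1(0,T_H)$ of kernels of the form \eqref{eq:finite}. By Proposition~\ref{prop:existence}, the corresponding impacts converge in $L^2$ and the positions converge uniformly. The inequality $I\ge0$ and the monotonicity of $A_t+\int_0^tx_u\,du/u$ pass to the limit. Since $A_{T_H}=0$, \eqref{eq:envelope} follows.

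If $v=m/T$ on $[0,T]$, then for $t\le T$,
\[
y_t\le x_t+A_t\le\frac{mt}T+\frac{m(T-t)}T+m\log\frac{T_H}T=m\Theta .
\]
As $\int_0^TI_t\,dt=\int_0^TG(T-u)y_u\,du$, this gives \eqref{eq:twap}.
\end{proof}

\subsection{Crowds that approach the envelope}
Take $G\equiv\gamma$, so that $I=\gamma y$. The crowds below sell quickly and can buy back only slowly. At the opening the types sell one after another, starting with the one that needs the longest time to cover. Each type pushes the price further down. It still makes a profit, because the investor and the types before it keep the price even lower while it covers.

\begin{lemma}\label{lem:extremal}
Let $G\equiv\gamma$ and $n\ge0$. Fix $T_H>w_1>\dots>w_n>0$, numbers $a_1,\dots,a_n>0$ with partial sums $\vartheta_k=a_1+\dots+a_k$, and $\epsilon,\chi>0$. There is a crowd with time-independent costs such that, for every schedule with $x_{w_k}\ge\vartheta_kw_k+\chi$ for all $k$,
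\begin{equation}\label{eq:extremal}
y_s\ge x_t+\sum_{k=1}^na_k(w_k-t)^+-\epsilon\qquad\text{whenever }\epsilon\le s\le t\le T_H .
\end{equation}
\end{lemma}

\begin{proof}
Put $\vartheta_0=0$, $\bar q_k=a_kw_k$ for $k\ge1$, $\bar q_0=\infty$, and $\bar y=\bar\nu T+\sum_{k\ge1}\bar q_k$. Choose $\delta\in(0,\epsilon)$ with $(1+2\vartheta_n)\delta<\chi$ and $w_k+2\delta<T_H$ for all $k$. Let $b_0=\vartheta_n+\bar y/\delta$. Choose $b_n,\dots,b_1$, in this order, so large that $\tau_k=\bar q_k/b_k$ satisfies
\[
\tau_k\le\delta,\qquad\tau_k\Bigl(\bar\nu+b_0+\sum_{i>k}b_i\Bigr)\le\delta .
\]
Finally let $a_0=\bar\nu+\sum_{k\ge1}b_k$. Type $k\in\{0,\dots,n\}$ is subject to
\[
-a_k\le\varsigma^k\le b_k,\qquad0\le Q^k\le\bar q_k,
\]
and pays the trading cost $\lambda_H\varsigma^2$. Steps 1 and 2 concern an arbitrary equilibrium of the limiting game $\lambda_H=0$. In that game no type can feasibly move sales from one set of times to another on which $y$ is uniformly smaller.

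\medskip\noindent\textbf{Step 1: $y$ is nonincreasing on $[\delta,T_H]$.} Let $O=\{s:y_s<\max_{[s,T_H]}y\}$, a relatively open set. For $s\in O$ there is a set of times $t>s$, of positive measure, with $y_t>y_s$ and $y'_t>0$. At such times $\varsigma^0_t>-a_0$, because $y'\le a_0+\varsigma^0$. If $\varsigma^0<b_0$ on a subset of $O$ of positive measure, take $s$ to be a density point of that subset. Type $0$ could then sell more near $s$, buy more at those later times, and gain. So $\varsigma^0=b_0$ and $y'\ge b_0-\vartheta_n=\bar y/\delta$ almost everywhere on $O$.

The function $y$ cannot increase right after a point outside $O$. Hence $O=[0,t_0)$ for some $t_0\ge0$, and $y$ is nonincreasing on $[t_0,T_H]$.

Suppose $t_0>0$, and let $t_1\ge t_0$ be the last time at which $y$ is maximal. Assume that $Q^0_{t_1}>0$, and consider the component of $\{Q^0>0\}$ containing $t_1$. Within it, type $0$ buys after $t_1$ at levels $y<\max y$. It also sells at levels arbitrarily close to $\max y$, either just before $t_0$ or during $[t_0,t_1]$. Cancelling a small part of these trades would be feasible and profitable. So $Q^0_{t_1}=0$ and $\max y\le\bar y$. Since $y_{t_0}\ge t_0\bar y/\delta$, we get $t_0\le\delta$.

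\medskip\noindent\textbf{Step 2: each type $k\ge1$ reaches $\bar q_k$ by time $\delta$.} This claim and the speed limit imply
\begin{equation}\label{eq:holding}
Q^k_t\ge a_k(w_k-t)^+\qquad\text{for }t\ge\delta .
\end{equation}
Assume the claim for the types $1\le i<k$, and suppose that $Q^k<\bar q_k$ on $[0,\delta]$. Then $\varsigma^k<b_k$ on a set $E\subset[0,\tau_k]$ of positive measure. On $E$, the choice of $\tau_k$ gives $y\le\sum_{i=1}^k\bar q_i+\delta$. On $[\delta,w_k+2\delta]$, Step 1 and \eqref{eq:holding} give
\begin{align*}
y\ge y_{w_k+2\delta}&\ge x_{w_k}+\sum_{i=1}^{k-1}a_i(w_i-w_k-2\delta)\\
&=\sum_{i=1}^k\bar q_i+x_{w_k}-\vartheta_kw_k-2\delta\vartheta_{k-1}>\sum_{i=1}^k\bar q_i+\delta .
\end{align*}
Let $t_2>\delta$ be the smaller of $w_k+2\delta$ and the first time at which $Q^k=\bar q_k$. Then $\varsigma^k>-a_k$ on a compact set $F\subset(\delta,t_2)$ of positive measure. Indeed, either $Q^k$ rises to $\bar q_k$ on this interval, or the interval has length $w_k+\delta$, too long to buy at rate $a_k$ throughout. As $Q^k<\bar q_k$ on $[0,\max F]$, type $k$ can sell a little more on part of $E$, buy it back on part of $F$, and gain. This contradiction proves the claim.

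Steps 1 and 2 give $y_s\ge y_t\ge x_t+\sum_ka_k(w_k-t)^+$ for $\delta\le s\le t\le T_H$.

\medskip\noindent\textbf{Step 3: small $\lambda_H>0$.} Suppose \eqref{eq:extremal} fails along a sequence $\lambda_H\downarrow0$, each time for a schedule that satisfies the hypothesis. All rates are uniformly bounded. Along a subsequence they converge weakly in $L^2$, and $x$, $y$ and the positions converge uniformly. The hypothesis on $x$ and the constraints pass to the limit. So do the optimality inequalities $\gamma\int y\varsigma^k\le\gamma\int y\varsigma+\lambda_H\int\varsigma^2$, valid for every feasible $\varsigma$. The limit is thus an equilibrium of the limiting game. By Steps 1 and 2 and uniform convergence, \eqref{eq:extremal} holds far enough along the subsequence, a contradiction.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $G\equiv\gamma$ and let $v$ be a front-loaded schedule. For every $\epsilon>0$ there is a crowd with time-independent costs whose equilibrium satisfies
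\[
\sum_kQ^k_t\ge\int_t^{T_H}\frac{x_u}u\,du-\epsilon,\qquad\epsilon\le t\le T_H .
\]
The worst-case impact cost of the schedule is
\[
\sup_{\rm crowds}\int_0^TI_tv_t\,dt=\gamma\Bigl(\frac{x_T^2}2+\int_0^{T_H}\frac{x_t^2}t\,dt\Bigr).
\]
\end{theorem}

\begin{proof}
We may assume $x_T>0$. The function $x_u/u$ is then positive, bounded and nonincreasing. Take a fine grid $T_H>w_1>\dots>w_n>w_{n+1}=0$, and a strictly increasing sequence $\vartheta_k$ with each $\vartheta_k$ slightly below $x_{w_k}/w_k$. Let $a_k=\vartheta_k-\vartheta_{k-1}$, and let $\vartheta(u)$ equal $\vartheta_k$ on $[w_{k+1},w_k)$ and $0$ on $[w_1,T_H]$. Then
\begin{equation}\label{eq:riemann}
\sum_ka_k(w_k-t)^+=\int_t^{T_H}\vartheta(u)\,du,
\end{equation}
and $\vartheta$ is as close to $x_u/u$ in $L^1$ as we wish. Lemma~\ref{lem:extremal} with $s=t$ gives the first claim. The second follows from the first, Theorem~\ref{thm:envelope} and Fubini's theorem.
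\end{proof}

\section{The value of the information privilege}\label{sec:value}

\begin{theorem}[Unobserved versus direct execution]\label{thm:value}
Fix $Q_0>0$, $T_H\ge T$ and $d\in[0,1)$, and let
\[
R:=\frac{2\Theta}{1-d}=\frac{2\,\bigl(1+\log(T_H/T)\bigr)}{1-d}.
\]
\begin{enumerate}[label=(\roman*)]
\item For every market of Section~\ref{sec:model} and every crowd, $C^D\le R\,C^B$. More precisely, to every sell-only policy $\pi$ one can add a deterministic round trip, depending only on $\pi$, so that the resulting policy $\pi'$ satisfies $C(\pi';\mu^{\pi'})\le R\,C(\pi;0)$.
\item The supremum of $C^D/C^B$ over all such markets and crowds equals $R$. It is approached with permanent impact, at most one dark pool, and time-independent HFT costs.
\item The TWAP policy $\nu=Q_0/T$, $\ell=0$, $h=0$ costs at most
\[
\Bigl(\bar G\,\Theta+\frac\lambda T\Bigr)Q_0^2\ \le\ \frac{2\Theta}{(1-d)^2}\,C^B
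\]
against every crowd.
\item If $d=0$ and $G\equiv\gamma$, then
\[
\sup_{\rm crowds}\,\inf_\pi\,C(\pi;\mu^\pi)=\inf_\pi\,\sup_{\rm crowds}C(\pi;\mu^\pi)=\Bigl(\gamma\Theta+\frac\lambda T\Bigr)Q_0^2,
\]
and TWAP attains the second infimum.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $m_0=(1-d)Q_0$ and $j_{\max}=dQ_0/T$. Any policy has expected lit volume $m=x_T=Q_0-\int_0^T\bar\jmath_t\,dt\in[m_0,Q_0]$.

\medskip\noindent\textbf{Step 1: upper bounds.} Let $\pi=(\nu,\ell,0)$ be sell-only, and put $C_m=(\bar G/2+\lambda/T)m^2$. Since $G*\nu\ge0$, the dark fills contribute a nonnegative amount to $C(\pi;0)$. Lemma~\ref{lem:energy}, applied on each path, and Jensen's inequality give
\begin{equation}\label{eq:lb1}
C(\pi;0)\ge C_m .
\end{equation}
The same argument applied to the deterministic integral in \eqref{eq:cost} gives
\begin{equation}\label{eq:lb2}
C(\pi;0)-\Gamma(\nu,\ell)\ge C_m .
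\end{equation}
Let $h_t=m/T-\E[\nu_t]$ on $[0,T]$ and $\pi'=(\nu,\ell,h)$. The schedule of $\pi'$ is $m/T$ on $[0,T]$. By Theorem~\ref{thm:envelope} and $dQ_0\le dm/(1-d)$,
\[
\int_0^TI_t(v_t+\bar\jmath_t)\,dt\le\Bigl(\frac mT+j_{\max}\Bigr)\int_0^TI_t\,dt\le(m+dQ_0)\,\bar G\Theta m\le\frac{\bar G\Theta m^2}{1-d}.
\]
Using \eqref{eq:cost}, then \eqref{eq:lb2}, then \eqref{eq:lb1}, we obtain
\[
C(\pi';\mu^{\pi'})\le\Gamma(\nu,\ell)+R\,C_m\le C(\pi;0)+(R-1)C_m\le R\,C(\pi;0).
\]
This proves (i). Part (iii) follows from \eqref{eq:twap} with $m=Q_0$ and from $C^B\ge C_{m_0}$.

\medskip\noindent\textbf{Step 2: one crowd against all policies.} Let $G\equiv\gamma$, with the other market parameters arbitrary, and let $\epsilon>0$ be small. We claim that there is a crowd such that, for every policy,
\begin{equation}\label{eq:floor}
y_s\ge m+m_0\log(T_H/T)-2\epsilon,\qquad\epsilon\le s\le T .
\end{equation}
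If $T_H=T$, use Lemma~\ref{lem:extremal} with $n=0$ and $t=T$. Otherwise take a grid $T_H>w_1>\dots>w_n=T$, and let $\vartheta_k=(m_0-\chi)/w_k$ with $0<\chi<m_0$. Every policy has $x_{w_k}=m\ge\vartheta_kw_k+\chi$, so the lemma applies to all of them. For a fine grid and small $\chi$, the sum \eqref{eq:riemann} at $t=T$ is at least $m_0\log(T_H/T)-\epsilon$. This gives \eqref{eq:floor}.

We next bound the fluctuation term. Let $\tilde x_t=\int_0^t\tilde\nu_s\,ds$, which has mean zero and is at most $Q_0$. Dropping the nonnegative terms in $\Gamma$,
\[
\Gamma(\nu,\ell)\ge\gamma\,\E\int_0^T\tilde x_tj_t\,dt=-\gamma\,\E\int_0^T\tilde x_t(j_{\max}-j_t)\,dt\ge-\gamma Q_0(m-m_0).
\]
The types of this crowd have $Q^k\ge0$, so $I\ge0$. Also $\int_\epsilon^T(v_t+\bar\jmath_t)\,dt\ge Q_0-(\bar\nu+j_{\max})\epsilon$. Inserting these bounds and \eqref{eq:floor} in \eqref{eq:cost}, we find
\begin{equation}\label{eq:directlb}
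C^D\ge\gamma\Theta m_0Q_0+\frac{\lambda m_0^2}T-O(\epsilon),
\end{equation}
where the implied constant does not depend on the crowd. For $d=0$, this bound and (iii) prove (iv).

\medskip\noindent\textbf{Step 3: a cheap unobserved execution.} Let $G\equiv\gamma$, $0<\tau<T$, $\bar\nu=Q_0/\tau$ and $\lambda=\tau^2$. Take one pool with intensity $\lambda_0$ and constant liquidity $j_{\max}/\lambda_0$, or no pool if $d=0$. The broker posts the remaining inventory in the pool until $T-\tau$, then sells what is left at a constant rate on the lit market. The cost is $(\gamma/2+\tau)\,\E[(Q^C_{T-\tau})^2]$. By the law of large numbers it tends to $\gamma m_0^2/2$ as $\lambda_0\to\infty$ and then $\tau\to0$. In each of these markets, \eqref{eq:directlb} shows that the supremum of $C^D$ over crowds is at least $\gamma\Theta m_0Q_0$. The supremum of the ratio is therefore at least $2\Theta Q_0/m_0=R$. With (i), this proves (ii).
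\end{proof}

\begin{remark}[The value of broker delegation]
Suppose a broker executes a sell-only policy unobserved and has no other source of profit. Suppose also that the broker has a strictly increasing concave utility and can decline the mandate for a zero payoff. By Jensen's inequality, any contract the broker accepts gives a nonnegative expected net payment. The investor's expected total cost is then at least $C^B$. So, whatever the contract, delegation saves at most
\[
C^D-C^B\le\Bigl(1-\frac1R\Bigr)C^D .
\]
If the policy is contractible, reimbursing the broker's costs achieves $C^B$ in the limit, and by Theorem~\ref{thm:value}(ii) the fraction $1-1/R$ cannot be lowered. Gains from internalization are outside this comparison.
\end{remark}

\section{Illustration and comparison}\label{sec:illustration}

\subsection{Orders of magnitude}
The one-pool and two-pool configurations of \cite{MW} satisfy Assumption~\ref{ass:capacity} with $d=0.15$ and $d=0.55$. The table gives the worst-case ratio $R$ for these capacities.
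\begin{center}
\begin{tabular}{lccc}
\hline
&$d=0$&$d=0.15$&$d=0.55$\\
\hline
$T_H=T$&$2$&$2.35$&$4.44$\\
$T_H=2T$&$3.39$&$3.98$&$7.53$\\
$T_H=10T$&$6.61$&$7.77$&$14.68$\\
\hline
\end{tabular}
\end{center}

\paragraph*{Financial insights.}
Each factor of $R$ has its own source. An unobserved seller pays on average half of the final impact, while a fast crowd makes the seller pay all of it from the start. This gives the factor $2$, an effect already present in \cite{BP}. The logarithm comes from types who rely on one another's slow covering, and it is absent when the HFTs must close their positions by the investor's deadline. The factor $1/(1-d)$ arises because the broker can use the dark pools first, at an undisturbed mid-price. A crowd that anticipates the lit remainder moves the mid-price at once, so every dark fill bears the impact of that remainder. In relative terms, dark liquidity thus raises the worst-case value of the privilege.

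\subsection{Quadratic costs and an announced order}
The crowds of Lemma~\ref{lem:extremal} have asymmetric speed limits. An unbounded amplification also occurs with the usual symmetric quadratic costs when the order is known long in advance. To see this, let $G\equiv\gamma$ and $M=0$, and let the HFTs trade on the whole real line. Type $k$ takes $I=\gamma(x+\sum_iQ^i)$ as given and chooses $Q^k\in H^1(\R)$ to maximize $\int_\R[I'Q-\lambda_k(Q')^2-\varphi_kQ^2]\,dt$.

\begin{proposition}
In this whole-line model, for all $n\ge1$ and $\epsilon>0$ there are $n$ types with $\lambda_k,\varphi_k>0$ such that every schedule with $x_T=Q_0$ has impact cost $\int_0^TI_tv_t\,dt\ge(2n+1-\epsilon)\,\gamma Q_0^2/2$. Without the crowd this cost is $\gamma Q_0^2/2$.
\end{proposition}

\begin{proof}
The optimality conditions are $2\varphi_kQ^k-2\lambda_k(Q^k)''=I'$. Let $\Psi(\xi)=\sum_k\gamma/(2\varphi_k+2\lambda_k\xi^2)$. Taking Fourier transforms shows that the equilibrium is unique and that $\sum_kQ^k$ has transform $\Psi\hat v/(1-i\xi\Psi)$. By Plancherel's identity,
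\[
\int_0^TI_tv_t\,dt=\frac{\gamma Q_0^2}2+\frac\gamma\pi\int_0^\infty|\hat v(\xi)|^2\,\frac{\xi\Psi}{1+(\xi\Psi)^2}\,\frac{d\xi}\xi .
\]
Choose $2\varphi_k=\gamma\delta^k$ and $2\lambda_k=\gamma\theta\delta^{-k}$ with $\delta,\theta>0$. Then $\xi\Psi(\xi)=\sum_kb(\xi/\delta^k)$, where $b(u)=u/(1+\theta u^2)$. A residue computation gives
\[
\frac1\pi\int_0^\infty\frac{b}{1+b^2}\,\frac{du}u=\frac1{2\pi}\int_\R\frac{du}{1-iu+\theta u^2}=\frac1{\sqrt{1+4\theta}} .
\]
Fix $\Lambda>1$ and let $\delta\to0$. The $n$ windows $\delta^k[1/\Lambda,\Lambda]$ become disjoint. On the $k$-th window, $\xi\Psi(\xi)-b(\xi/\delta^k)\to0$ uniformly, and $|\hat v(\xi)|\ge Q_0\cos(\xi T)\to Q_0$ uniformly over schedules. The integrand is nonnegative elsewhere. Choosing $\theta$ small, then $\Lambda$ large, then $\delta$ small proves the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For the price-taking crowds of Section~\ref{sec:model}, the worst-case cost of being observed depends on two numbers only: the ratio of the crowd's horizon to the investor's, and the share of the order that the dark pools can absorb. The result rests on one equilibrium inequality. Against a front-loaded schedule, the crowd's short position cannot fall faster than the investor's average selling rate to date.

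Several questions remain. If the investor may not use a round trip and $d>0$, we only know that the worst-case ratio lies between $2\Theta/(1-d)$ and $2\Theta/(1-d)^2$. We have not determined the sharp ratio when the HFTs infer dark fills from the realized lit flow, or when their costs are required to be symmetric. Traders who account for their own market impact, and a broker whose own trading is hidden from the client, would also require different arguments.

\end{document}
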